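# Correct Modes Are Training Data

Claude

*Autonomous unpublished manuscript*

# How Many Prompts It Takes to Break the Accuracy–Entropy Trade-off

## Abstract

Diversity bonuses for reinforcement learning with verifiable rewards (RLVR) are analyzed one prompt at a time, but they are used to improve unseen prompts. We determine when they do so, for sampled training of a log-linear policy with a linear reward. Each prompt has $K$ correct and $M$ incorrect modes, and the policy has $d$ nuisance parameters. We identify the almost-sure limit of GRPO at every step size: a run that fits its training set has vanishing held-out error if and only if that set cannot be memorized. For Gaussian features this takes about $d(K+M)/M$ prompts, so extra correct modes raise the requirement. In contrast, G²RPO with as few as three rollouts per group needs only $d/(K-1)$ prompts to reach vanishing error and uniform correct modes on unseen prompts. One prompt suffices when $K>d$. Below $d/(K+M)$ prompts no learner attains vanishing error, and every advantage rule that fits the data collapses on unseen prompts, however diverse it is in training.

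## 1. Introduction

Training with GRPO (Shao et al., 2024) tends to concentrate a model on one correct solution per prompt. Rad et al. (2026a) trace this to a collision field on the simplex of reasoning modes. Their algorithm, G²RPO, counters it with a bonus inversely proportional to each mode's frequency in the group. They also find that G²RPO is *more accurate* than GRPO on held-out problems. Their theory cannot address this finding, because it gives each prompt its own logits.

We ask: *Does keeping many correct solutions on the training prompts make a model more accurate, and keep it diverse, on prompts it has never seen?*

We keep the abstraction of modes as arms, but share the parameters across modes and prompts. All results concern the sampled algorithms, with finite groups and a constant step size.

**Contributions.**

- **An exact criterion for GRPO.** Whenever the nuisance features alone can solve the training prompts, GRPO almost surely fails to drive held-out error to zero. The same holds for a broad class of shaped advantages that ignore all-correct groups (Theorem 4.1).
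- **The prompt threshold of GRPO.** For Gaussian features it is $d(K+M)/M$, up to logarithms. Well below $d/\log(K+M)$ prompts, the limiting held-out accuracy is no better than guessing (Theorem 4.2).
- **The prompt threshold of G²RPO.** From any initialization, $d/(K-1)$ prompts give vanishing held-out error and uniform held-out diversity (Theorem 5.2).
- **Optimality.** No learner succeeds with $d/(K+M)$ prompts or fewer (Theorem 5.3). A two-block bonus succeeds with $d/(K+M-2)$ (Proposition 5.4).
- **A finite-time separation.** On one prompt and from one checkpoint, G²RPO generalizes in polynomial time while GRPO stays at chance for $\exp(d^{1/3})$ steps (Proposition 5.5).

## 2. Related Work

**Collapse and Inverse-Probability Corrections.** Zombori et al. (2023) proved a winner-take-all theorem for softmax regression on one partially labeled example. For RLVR, Rad et al. (2026a,b), Sinha et al. (2026), Lochab et al. (2026) and d'Aliberti et al. (2026) analyze collapse on a fixed prompt, and several of them propose inverse-probability weights. The bonus we study is that of Rad et al. (2026a). To our knowledge, no earlier result gives its held-out prompt complexity or separates it from GRPO in that measure.

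**Generalization from Several Responses.** Amin et al. (2026) bound the generalization error of training on several given responses per prompt. In RLVR the algorithm determines which responses it learns from, and this is the source of our separation. Wang et al. (2025) observed that RLVR on one prompt can keep improving test accuracy after training accuracy saturates. Our model is the linear softmax model used by Foster et al. (2025). Mousavi-Hosseini and Erdogdu (2026) obtain optimal policy-gradient rates with fresh prompts and a unique correct response.

**Implicit Bias.** Max-margin limits are known for logistic losses (Soudry et al., 2018; Nacson et al., 2019). Thrampoulidis (2024) showed that several admissible labels impose equality constraints in supervised training, which is the supervised counterpart of Section 5. Our proofs borrow the nonsmooth chain rule and Lyapunov method of Davis et al. (2020) and Benaïm et al. (2005), Novikoff's (1962) perceptron argument, and the Gaussian separability methods of Gordon (1988) and Candès and Sur (2020).

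## 3. Reasoning Modes with Shared Parameters

A prompt $x$ has $K\ge2$ correct modes, indexed by $j$, and $M\ge1$ incorrect modes, indexed by $b$. Put $N=K+M$. Mode $o$ has reward $r_o\in\{0,1\}$ and feature vector $\phi_{xo}$. We assume the reward is linear in the features. After rotating and rescaling,

$$\phi_{xo}=(r_o,\xi_{xo})\in\mathbb R\times\mathbb R^d,\qquad \pi_w(o\mid x)\propto e^{ar_o+\langle v,\xi_{xo}\rangle},\qquad w=(a,v).$$

Thus $a$ measures what has been learned about correctness, and $v$ is the nuisance weight. GRPO and G²RPO are rotation-equivariant and do not know this decomposition.

**Prompts.** The $n$ training prompts and the held-out prompt are i.i.d. Each array $(\xi_{xo})_o$ has an everywhere positive density. In the *Gaussian design* all $\xi_{xo}$ are independent $\mathcal N(0,I_d)$. Let $\Xi$ be the $nN\times d$ matrix of training nuisance features.

**Training.** Each step picks a training prompt uniformly, samples $G$ rollouts $o_i\sim\pi_{w_t}(\cdot\mid x)$, and sets

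$$w_{t+1}=w_t+\frac\eta G\sum_{i=1}^G A_i\nabla\log\pi_{w_t}(o_i\mid x).\tag{1}$$

If $\sum_iA_i=0$, the gradients can be replaced by $\phi_{xo_i}$. A group is *mixed* if it contains both rewards. GRPO uses $A_i=(r_i-\bar r)/\sqrt{\bar r(1-\bar r)}$ on mixed groups and zero otherwise.

**Held-Out Accuracy and Diversity.** On a given prompt, let $p$ be the incorrect mass and $y$ the conditional law on correct modes. A run *fits* if $p\to0$ on every training prompt. For a held-out prompt define

$$\operatorname{err}(w)=\mathbb E\,p,\qquad \operatorname{col}(w)=\mathbb E\|y\|_2^2\in[1/K,1].$$

**Lemma 3.1** (Held-out behavior).

*(a) If $a\to\infty$ and $v/a\to0$, then $\operatorname{err}\to0$.*

*(b) If $v\to0$, then $\operatorname{col}\to1/K$. If $\|v\|\to\infty$, then $\operatorname{col}\to1$.*

*(c) For each $B>0$, $\operatorname{err}$ has a positive lower bound on $\{a\le B(1+\|v\|)\}$.*

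*Proof.* Parts (a) and (b) follow from dominated convergence. For the second half of (b), pass to subsequences on which $v/\|v\|$ converges; the limit direction almost surely has a unique best correct mode.

For (c), write $v=\|v\|\hat v$ with $\hat v$ a unit vector, and fix $b$. The event that $\langle\hat v,\xi_b-\xi_j\rangle>B$ for all $j$ has positive probability, continuous in $\hat v$. On this event $p\ge1/(1+Ke^B)$. Compactness of the sphere finishes the proof. ∎

## 4. GRPO Memorizes Whenever It Can

**Mistake-Driven Rules.** Call an advantage rule *mistake-driven* if it vanishes on groups that are not mixed and if, on mixed groups:

- the advantages sum to zero and are uniformly bounded;
- every incorrect rollout has advantage at most a fixed negative constant.

The rule may otherwise depend on anything, including the history and the exact mode probabilities. GRPO is mistake-driven. So is GRPO with any bounded, centered bonus on correct rollouts, if all-correct groups are discarded.

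**Memorization.** Put $\psi_{xjb}=\xi_{xj}-\xi_{xb}$ and

$$h(v)=\min_{x,b}\max_j\langle v,\psi_{xjb}\rangle.$$

The training set is *memorizable* if $h(v)>0$ for some $v$. This means that nuisance features alone rank a correct mode first on every training prompt.

A *selection* $\sigma$ chooses one correct mode $\sigma_x$ per prompt. It is *greedy for $v$* if each $\sigma_x$ maximizes $\langle v,\xi_{xj}\rangle$. Let $c_\sigma$ be the least-norm point of

$$P_\sigma=\operatorname{conv}\{\psi_{x\sigma_xb}:x,b\}.$$

When nonzero, $c_\sigma$ is the max-margin direction for supervised learning with labels $\sigma$. The training set is memorizable exactly when some $c_\sigma\ne0$.

**Theorem 4.1** (Limit of mistake-driven training). *For almost every training set, the following holds for every mistake-driven rule, every $w_0$, every $\eta>0$ and every $G\ge2$. Almost surely on the event that the run fits, $a_t\to\infty$ and $v_t/a_t$ converges to a vector $c$. This vector equals $c_\sigma$ for every selection $\sigma$ that is greedy for $c$. Consequently:*

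1. *If the training set is memorizable, then almost surely $\operatorname{err}(w_t)\not\to0$. On runs that fit, $\liminf\operatorname{err}(w_t)>0$ and $\operatorname{col}(w_t)\to1$.*
2. *If it is not memorizable, then $\operatorname{err}(w_t)\to0$ almost surely on runs that fit.*

The proof is in Appendix A. Part 1 applies even if $w_0$ is already accurate and diverse.

**Theorem 4.2** (Prompt threshold of GRPO). *In the Gaussian design, let $d\to\infty$, with $n,K,M$ allowed to depend on $d$. The following hold with probability tending to one.*

*(a) If $n=o\big(\frac{dN}{M\log N}\big)$, the training set is memorizable.*

*(b) If $n\ge C\frac{dN\log N}{M}$, for an absolute constant $C$, it is not.*

*(c) If $n\le d/(256\log 2N)$, almost every run that fits has limiting held-out accuracy at most*

$$\frac KN+3\big(\sqrt{2\log M}+2\big)\sqrt{n/d}.$$

The proof is in Appendix B. Additional correct modes give the nuisance features more chances to solve a prompt by accident, which is why the threshold grows with $K/M$.

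## 5. G²RPO: Each Extra Correct Mode Is an Equation

**The Sampled Bonus.** Suppose a group has $k$ correct rollouts in $\hat K$ distinct modes, with $n_j$ in mode $j$. G²RPO adds

$$\lambda_t\Big(\frac{k}{\hat Kn_j}-1\Big)$$

to the GRPO advantage of each rollout in mode $j$. We omit the optional neutralizer and apply the bonus on all groups, including all-correct ones. The bonus sums to zero and leaves $a$ unchanged. It adds $\eta\lambda_t\mathbf b$ to $v$, where

$$\mathbf b=-\frac1{G\hat K}\sum_{i<j}\mathbf 1\{n_in_j>0\}(n_i-n_j)(\xi_{xi}-\xi_{xj}).\tag{2}$$

Set $\mathbf b=0$ when $k=0$. Small groups estimate inverse probabilities poorly, but the bonus still has the right sign.

**Lemma 5.1** (Finite-group contraction). *For $G\ge3$, every $w$ and every prompt $x$,*

$$\mathbb E\langle v,\mathbf b\rangle\le-\frac3{G^2}\sum_{i<j}\pi_i\pi_j\min(\pi_i,\pi_j)\,\langle v,\xi_{xi}-\xi_{xj}\rangle^2,$$

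*where the sum is over correct modes and $\pi_j=\pi_w(j\mid x)$.*

The bonus therefore works to enforce $n(K-1)$ linear equations in $v$. Define

$$\nu=\min_{\|v\|=1}\frac1n\sum_x\sum_{i<j}\langle v,\xi_{xi}-\xi_{xj}\rangle^2,\qquad R=\max\big(1,\max_{x,o}\|\xi_{xo}\|\big).$$

Almost surely, $\nu>0$ exactly when $n(K-1)\ge d$.

**Theorem 5.2** (Held-out accuracy and diversity). *Let $n(K-1)\ge d$ and $G\ge3$. Fix $w_0$, a positive $\rho\ge2\|v_0\|$, and $\delta\in(0,1)$. Put $\Gamma=Ne^{2\rho R+|a_0|}$. There are $\lambda_0$, $1/\eta_0$ and $C$, polynomial in $\Gamma,G,R,1/\nu,1/\rho,1/\delta$, with the following property.*

*Run G²RPO with any constant step $\eta\le\eta_0$ and gain $\lambda_t=\lambda_0(1+\eta t)^{-2/3}$. The event $\mathcal G=\{\sup_t\|v_t\|\le\rho\}$ has probability at least $1-\delta$, and*

$$\mathbb E[e^{-a_t};\mathcal G]\le\frac C{1+\eta t},\qquad \mathbb E[\|v_t\|^2;\mathcal G]\le\frac C{(1+\eta t)^{1/3}}.$$

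*On $\mathcal G$, $\operatorname{err}(w_t)\to0$ almost surely and $\operatorname{col}(w_t)\to1/K$ in probability.*

Both proofs are in Appendix C. Since the theorem controls the weights themselves, the conclusion extends to every prompt with the same linear reward, including prompts from other distributions.

**The Role of All-Correct Groups.** The code listing of Rad et al. (2026a) scales the gain by $\sqrt{\hat p/(1-\hat p)}$, where $\hat p$ is the group's error fraction. Without neutralizer and clipping, that version is mistake-driven, so Theorem 4.1 applies to it. In the long run, the benefit in Theorem 5.2 depends on updating when every rollout is correct.

**Optimality.** With fewer prompts, the trade-off cannot be broken.

**Theorem 5.3** (Lower bound). *Suppose $nN\le d$. Let $\beta$ be the least-norm solution of $\Xi\beta=r$, where $r$ lists the training rewards.*

*(a) For arbitrary advantages in (1), $\inf_t\operatorname{err}(w_t)>0$. If the run fits, then $\operatorname{col}(w_t)\to1$.*

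*(b) Let any learner receive all training features and rewards in a Haar-random orthonormal basis and return a weight vector. With probability at least $1/2$, its output satisfies $a\le\|\beta\|\|v\|$. Its error is then bounded below by Lemma 3.1(c).*

*Proof.* The rows of $\Xi$ are almost surely independent, so $\beta$ exists. Every training feature is orthogonal to $(1,-\beta)$.

For (a), updates lie in the span of the training features, so $a_t-a_0=\langle\beta,v_t-v_0\rangle$. Fitting requires $\|w_t\|\to\infty$, hence $\|v_t\|\to\infty$. Apply Lemma 3.1.

For (b), reflection in $(1,-\beta)^\perp$ fixes the training features. Composing the random basis with this reflection preserves its law and the observed data. Thus $a-\langle\beta,v\rangle$ has a symmetric law. ∎

In the Gaussian design, $\|\beta\|^2$ has the law of $nK/\chi^2_{d-nN+1}$. For fixed $K,M$ and $nN\le(1-\varepsilon)d$, the error floor is therefore uniform in $d$ with high probability. Part (a) also shows that perfect diversity on training prompts can coexist with complete collapse on unseen ones.

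Theorems 5.2 and 5.3 match to leading order when $M=o(K)$. A second bonus closes the gap when $M$ is large.

**Proposition 5.4** (Two-block bonus). *Apply the same bonus separately among incorrect rollouts. Suppose $n(N-2)\ge d$, $G\ge3$ and $w_0=0$. For all $\varepsilon,\delta>0$, some constant gain, step size and stopping time give $\operatorname{err}\le\varepsilon$ and $\operatorname{col}\le1/K+\varepsilon$ with probability at least $1-\delta$.*

**Escaping a Rut in Finite Time.** The last result starts from a checkpoint that has memorized one solution, mode $1$.

**Proposition 5.5** (One prompt). *In the Gaussian design, let $n=1$, $K=M=2d$, and $w_0=(0,\,3\log N\cdot\xi_1/\|\xi_1\|^2)$. Fix $G\ge3$. With probability $1-o(1)$ over the features:*

*(a) For any $\eta\le1/d$, with probability $1-o(1)$, GRPO has held-out error $1/2+o(1)$ at all times $t\le\exp(d^{1/3})$.*

*(b) With probability $1-\delta$, G²RPO reaches held-out error $\varepsilon$ in $\operatorname{poly}(d,1/\varepsilon,1/\delta)$ steps.*

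Both propositions are proved in Appendix D.

## 6. Conclusion and Limitations

In the limit, GRPO behaves like supervised learning on one self-selected solution per prompt. G²RPO obtains an equation from every additional solution. For Gaussian features, this lowers the required number of prompts by a factor of about $K(K+M)/M$, up to logarithms.

**Model.** We assume a log-linear policy, an exactly linear reward and exact identification of modes. We do not treat Adam, clipping or the neutralizer. The results give a mechanism for held-out gains, and do not show that it causes the gains measured in language models.

**Time Scales.** Theorem 4.1 gives no rate, and its positive half assumes that the run fits. It does not exclude good early-stopped iterates from a diverse initialization. Theorem 5.2 uses a large gain and a small step, with constants exponential in $\rho R$.

**Remaining Gap.** The two sides of the GRPO threshold differ by a factor of order $\log^2N$.

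## References

- Amin, Ahrabian, Yin, Khanna (2026). Escaping the mode lottery. arXiv:2606.00544.
- Benaïm, Hofbauer, Sorin (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*
- Blumer, Ehrenfeucht, Haussler, Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
- Candès, Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*
- Chernozhukov, Chetverikov, Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
- d'Aliberti, Abdulhai, Druchyna, Henderson, Horta Ribeiro (2026). Measuring and mitigating solution mode collapse in RLVR. arXiv:2610.11064.
- Davis, Drusvyatskiy, Kakade, Lee (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*
- Foster, Mhammedi, Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.
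- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*.
- Lochab, Li, Zhang (2026). Uniform-correct policy optimization. arXiv:2605.00365.
- Mousavi-Hosseini, Erdogdu (2026). Post-training with policy gradients. arXiv:2603.06957.
- Nacson, Srebro, Soudry (2019). Stochastic gradient descent on separable data. *AISTATS*.
- Novikoff (1962). On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*.
- Rad, Filom, Keivan, Mohajerin Esfahani, Kamalinejad (2026a). G²RPO: Geometric GRPO. *ICML*.
- Rad, Filom, Keivan, Mohajerin Esfahani, Kamalinejad (2026b). Rate or fate? arXiv:2601.04411.
- Shao et al. (2024). DeepSeekMath. arXiv:2402.03300.
- Sinha, Elango, Liu (2026). Expected return causes outcome-level mode collapse in reinforcement learning. arXiv:2601.21669.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR*.
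- Thrampoulidis (2024). Implicit optimization bias of next-token prediction in linear models. *NeurIPS*.
- Wang et al. (2025). Reinforcement learning for reasoning in large language models with one training example. arXiv:2504.20571.
- Zombori, Rissaki, Szabó, Gatterbauer, Benedikt (2023). Towards unbiased exploration in partial label learning. arXiv:2307.00465.

## A. The Limit of Mistake-Driven Training

**Overview.** At large scales, $v$ ascends the piecewise-linear function $h$. This forces $v/a$ to converge to one of finitely many points. Sampling noise then excludes every point that violates the conclusion of Theorem 4.1. Constants in this appendix may depend on the training set, the rule, $\eta$ and $G$.

### A.1. Sampling estimates

Weights change only on mixed groups, and almost surely there are infinitely many of these. Index them by $m$. A mixed group *samples* the triple $e=(x,j,b)$ if it is drawn on prompt $x$ and contains $j$ and $b$. Its update is

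$$\Delta a=s,\qquad \Delta v=s\sum_e\omega_e\psi_e,\qquad \sum_e\omega_e=1.\tag{3}$$

Here $s=(\eta/G)\sum_{i\text{ correct}}A_i$ lies in a fixed interval $[s_-,s_+]\subset(0,\infty)$. To obtain the weights, normalize the correct and incorrect advantages separately to sum to one, and take products. The weights are bounded and supported on sampled triples, but may be negative. Thus $a_m$ grows linearly in $m$. By linear interpolation, regard $v$ as a Lipschitz function of $a$.

Let $\ell_x(v)=\max_j\langle v,\xi_{xj}\rangle$. Define the *defect*

$$D_e(v)=\big[\ell_x(v)-\langle v,\xi_{xj}\rangle\big]+\big[\ell_x(v)-\langle v,\xi_{xb}\rangle-h(v)\big].$$

Both brackets, which we call $D'$ and $D''$, are nonnegative. The defect is Lipschitz and positively homogeneous, and $D_e(v)\ge|\langle v,\psi_e\rangle-h(v)|$.

If $a+h(v)\ge0$, the largest logit on each prompt is $a+\ell_x(v)$. Within a factor $N$, we then have

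$$\pi(j\mid x)\asymp e^{-D'},\qquad \pi(b\mid x)\asymp e^{-a-h(v)-D''}.$$

A group is mixed with probability of order $e^{-a-h(v)}$. So, given the past, the next mixed group satisfies

$$\Pr(e\text{ is sampled})\le Ce^{-D_e(v)},\tag{4}$$

$$\Pr(\text{it consists of }G-1\text{ copies of }j\text{ and one }b\text{ on }x)\ge C^{-1}e^{-GD_e(v)}.\tag{5}$$

On runs that fit, $a+h(v)\to\infty$. Fix $m_0$ and modify the process after $m_0$ by sampling with $a$ replaced by $\max(a,-h(v))$, keeping updates of the form (3). The original and modified processes agree on the event that $a+h(v)\ge0$ from $m_0$ onward. Taking a union over $m_0$, we may assume that (4) and (5) hold for all large $m$.

By (4) and Borel–Cantelli, almost surely every triple sampled at a large index $m$ has defect at most $2\log m$.

### A.2. General position and scaling limits

For a nonempty set $I$ of triples, let $c(I)$ be the least-norm point of $\operatorname{aff}\{\psi_e:e\in I\}$. Let $\mathcal C$ be the finite set of these points.

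**Lemma A.1** (General position). *Almost surely, whenever $I'\subset I$ have different affine hulls, $c(I')\ne c(I)$.*

*Proof.* Write $\psi_e=\Xi^\top\mathbf t_e$, where $\mathbf t_e$ has entry $1$ at $(x,j)$ and $-1$ at $(x,b)$. The correct coordinates of each $\mathbf t_e$ sum to one. Hence any linear expression of one $\mathbf t_e$ through others is affine. Also, the images under $\Xi^\top$ of linearly independent vectors have a joint density.

Choose a basis of size $k$ among the $\mathbf t_e$, $e\in I'$. If $k>d$, the affine hull of $I'$ is almost surely $\mathbb R^d$, and there is nothing to prove. If $k\le d$, the images are almost surely linearly independent, so $c(I')\ne0$. A strictly larger hull requires some $e\in I$ with $\mathbf t_e$ outside the span of this basis. For such $e$, almost surely $\langle\psi_e-c(I'),c(I')\rangle\ne0$. Then $c(I')$ is not the least-norm point of the larger hull. ∎

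**Lemma A.2** (Scaling limits). *Let $\chi_e$ be finitely many vectors, let $F$ be Lipschitz, and let $D_e(\zeta)\ge|\langle\zeta,\chi_e\rangle-F(\zeta)|$ be continuous. Let $Z_k$ be absolutely continuous paths on a compact interval, with bounded starting points and $\dot Z_k=\sum_e\omega_{k,e}\chi_e$. Suppose the weights are uniformly bounded, sum to one, and vanish wherever $D_e(Z_k)>\varepsilon_k$, with $\varepsilon_k\to0$.*

*Then a subsequence converges uniformly to a Lipschitz path $Z$. Almost everywhere, $\dot Z$ is the least-norm point of $\operatorname{aff}\{\chi_e:D_e(Z)=0\}$, and*

$$\frac{d}{ds}F(Z)=\|\dot Z\|^2,\qquad \langle Z,\dot Z\rangle=F(Z).\tag{6}$$

*Proof.* Pass to a uniform limit of the paths and weak-* limits $\omega_e$ of the weights. Then $\dot Z=\sum\omega_e\chi_e$ and $\sum\omega_e=1$, and $\omega_e$ vanishes almost everywhere on the open set $\{D_e(Z)>0\}$.

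A Lipschitz function has zero derivative almost everywhere on its zero set. So at almost every time, each $e$ with $D_e(Z)=0$ satisfies

$$\langle Z,\chi_e\rangle=F(Z),\qquad \langle\dot Z,\chi_e\rangle=\frac d{ds}F(Z).$$

Averaging with the weights gives (6). The second identity also makes $\dot Z$ orthogonal to the directions of the affine hull that contains it, so it is the least-norm point. ∎

### A.3. Convergence of $v/a$

Let $u(a)=v(a)/a$, which is bounded for large $a$, and let $Q(u)=h(u)-\|u\|^2/2$. Apply Lemma A.2, with $F=h$, to $2^{-k}v(2^ks)$ on $s\in[1,2]$. For a limit path $V$ and $U=V/s$, (6) gives

$$\frac d{ds}Q(U)=\frac{\|\dot V-U\|^2}{s},\qquad \dot U=\frac{\dot V-U}s,\qquad \dot V\in\mathcal C.$$

Thus $Q(U(2))>Q(U(1))$ unless $U$ is a constant in $\mathcal C$. By compactness, for every $\varepsilon>0$ there is $\gamma(\varepsilon)>0$ such that one of the following holds for each large $k$:

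- throughout $[2^k,2^{k+1}]$, $u$ stays in the $\varepsilon$-ball around a single point of $\mathcal C$;
- over this interval, $Q(u)$ increases by at least $\gamma(\varepsilon)$.

Write $u_k=u(2^k)$, and choose a limit point $c$ with $Q(c)=\liminf Q(u_k)$. Take $\varepsilon$ below one third of the least distance between distinct points of $\mathcal C\cup\{c\}$. Take $\varepsilon'<\varepsilon$ so that $Q\le Q(c)+\gamma(\varepsilon)/2$ on $B(c,\varepsilon')$.

Suppose $u_k$ lies outside $B(c,\varepsilon)$ infinitely often. Then there are arbitrarily late $l<k$ with $u_l\notin B(c,\varepsilon)$, $u_k\in B(c,\varepsilon')$, and all intermediate points in the annulus between these balls. The first step gains at least $\gamma(\varepsilon)$, and each later step gains at least $\gamma(\varepsilon')$. So $Q(u_l)\le Q(c)-\gamma(\varepsilon)/2$, contradicting the choice of $c$.

Hence $u_k\to c$. The gains tend to zero, so the first alternative gives $u(a)\to c$. The limit path is now $V(s)=sc$, and Lemma A.2 yields

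$$c=c(I),\qquad h(c)=\|c\|^2,\qquad\text{where } I=\{e:D_e(c)=0\}.\tag{7}$$

### A.4. Excluding the other limits

Fix $c\in\mathcal C$ satisfying (7), and suppose $c\ne c_\sigma$ for some $\sigma$ greedy for $c$. We show that $\Pr(u\to c)=0$.

Every point of $P_\sigma$ has inner product at least $h(c)=\|c\|^2$ with $c$. If $c$ belonged to $P_\sigma$, it would therefore equal $c_\sigma$. So there is a separating vector $f$ with

$$\langle f,\psi_{x\sigma_xb}-c\rangle\ge1\quad\text{for all }x,b.\tag{8}$$

**Transverse coordinates.** For $e\in I$ put $\chi_e=\psi_e-c$. These vectors span a subspace $\mathcal L\perp c$. Let $\zeta$ be the projection of $v$ on $\mathcal L$. Define $H$ and $\tilde D_e$ like $h$ and $D_e$, with every maximum and minimum restricted to the indices that attain it at $c$. The defects $\tilde D_e$ involve only differences of vectors $\psi_{e'}$ with $e'\in I$. Hence $D_e(v)=\tilde D_e(\zeta)$ for $e\in I$ whenever $a>0$ and $u$ lies in a small neighborhood $\mathcal U$ of $c$.

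On $\{u\to c\}$, triples outside $I$ have defects of order $m$ and are eventually never sampled. It therefore suffices to show, for each large $m_1$, that the following event $\mathcal A$ is null: $u\to c$, and from $m_1$ onward $u\in\mathcal U$ and only triples of $I$ are sampled. On $\mathcal A$,

$$\frac{d\zeta}{da}=\sum_{e\in I}\omega_e\chi_e,\qquad \frac\zeta a\to0.$$

In the estimates below we stop if $u$ leaves $\mathcal U$ or a triple outside $I$ is sampled, since $\mathcal A$ has then already failed.

For nonzero $\zeta\in\mathcal L$, the value $\langle\zeta,\psi_e\rangle$ is constant on $I'=\{e\in I:\tilde D_e(\zeta)=0\}$ but not on $I$. So their affine hulls differ. By Lemmas A.1 and A.2, there is $\kappa>0$ such that every scaling limit $Z$ of $\zeta$ satisfies

$$\frac d{ds}H(Z)=\|c(I')-c\|^2\ge\kappa\quad\text{while }Z\ne0,\qquad \frac d{ds}\|Z\|^2=2H(Z).\tag{9}$$

Choose $L$ with $|H(\zeta)|\le L\|\zeta\|$.

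**Large states.** A *block* starts at a state with $\|\zeta\|=\varrho$. It ends when $a$ has increased by at least $4L\varrho/\kappa$, or earlier if $\|\zeta\|\le\varrho/2$. Call it *clean* if all its sampled defects are at most $\varepsilon\varrho$.

For small $\varepsilon$ and all $\varrho$ above some $\varrho_0$, a clean block has one of two outcomes:

- it ends with $H\ge0$ and $\|\zeta\|\ge2\varrho$;
- it began with $H<0$ and ends with $\|\zeta\|\le\varrho/2$.

To see this, rescale a sequence of counterexamples by $\varrho$ and apply (9). If $H\ge0$ initially, the limiting norm cannot decrease, so it cannot halve. If the norm never halves, the limiting path ends with $H\ge-L+4L=3L$, and hence with norm at least $3$. Either case contradicts the choice of counterexamples.

By (4), a block fails to be clean with probability at most $C\varrho e^{-\varepsilon\varrho}$. Enlarge $\varrho_0\ge1/\varepsilon$ so that these bounds sum to at most $1/4$ over $\varrho=2^k\varrho_0$, $k\ge0$.

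Call a state *escaping* if $H\ge0$ and $\|\zeta\|\ge\varrho_0$. From an escaping state, all subsequent blocks are clean with probability at least $3/4$. The norm then at least doubles in each block, and each block's duration is at most a constant times its initial norm. This gives $\zeta/a\not\to0$. From any other state with $\|\zeta\|\ge\varrho_0$, with probability at least $3/4$ the process reaches either an escaping state or the ball $\|\zeta\|<\varrho_0$.

**Bounded states.** Starting in this ball, repeatedly choose $e=(x,\sigma_x,b)\in I$ minimizing $\langle\zeta,\chi_e\rangle$. This minimum is at most $H(\zeta)$. Require the next mixed group to be the one in (5). Since advantages sum to zero, its update is $\Delta\zeta=s\chi_e$, whatever the rule.

While $H(\zeta)<L\varrho_0$, each such step increases $\|\zeta\|^2$ by at most a constant. By (8), it increases $\langle f,\zeta\rangle$ by at least $s_-$. So within a bounded number of steps $H\ge L\varrho_0$, and the state is escaping. Defects stay bounded meanwhile, so (5) bounds the probability of this sequence below by a positive constant.

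Combining the cases, there is $q>0$ with $\Pr(\mathcal A\mid\mathcal F_m)\le1-q$ for all $m\ge m_1$, where $\mathcal F_m$ is the history. Lévy's zero–one law gives $\Pr(\mathcal A)=0$.

### A.5. Held-out consequences

Every selection is greedy for $0$. Thus $c=0$ exactly when all $c_\sigma$ vanish, that is, when the training set is not memorizable. Lemma 3.1 gives both conclusions on runs that fit. On a run that does not fit, $a_t\to\infty$ but $v_t/a_t\not\to0$. Lemma 3.1(c) then applies along a subsequence. This proves Theorem 4.1. ∎

## B. The Memorization Threshold

We use Gordon's theorem. Let $T$ be a closed set of unit vectors, with width $W(T)=\mathbb E\sup_{\mathbf t\in T}\langle g,\mathbf t\rangle$ for a standard Gaussian $g$. If $Y$ is a standard Gaussian matrix with $k$ rows, then with probability at least $1-e^{-s^2/2}$,

$$\min_{\mathbf t\in T}\|Y\mathbf t\|\ge\sqrt{k-1}-W(T)-s.\tag{10}$$

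**Proof of Theorem 4.2(c).** A point of $P_\sigma$ is $\Xi^\top\mathbf t$, where $\mathbf t$ is a convex combination of the vectors $\mathbf t_{x\sigma_xb}$ from Lemma A.1. Let $\omega_x$ be its total weight on prompt $x$. Then

$$\|\mathbf t\|\ge\|\omega\|\ge n^{-1/2},\qquad \langle g,\mathbf t\rangle\le2\|\omega\|\Big(\sum_x\max_og_{xo}^2\Big)^{1/2}.$$

Since $\mathbb E\max_og_{xo}^2\le4\log2N$, the set of all $\mathbf t/\|\mathbf t\|$, over all selections, has width at most $4\sqrt{n\log2N}\le\sqrt d/4$. Taking $s=\sqrt d/4$ in (10) gives $\|c_\sigma\|\ge\frac13\sqrt{d/n}$ for every $\sigma$.

By Theorem 4.1, the limiting held-out accuracy is

$$\Pr\big(\max_bg_b<\max_jg_j+1/\|c\|\big).$$

Without the shift this equals $K/N$. Nazarov's inequality (Chernozhukov et al., 2017) bounds the density of the maximum of $M$ standard Gaussians by $\sqrt{2\log M}+2$. This gives the claim.

**Proof of (a).** If $K\le M$, the preceding bound on $\|c_\sigma\|$ suffices. Suppose $K>M$. Let $g$ be the first column of $\Xi$, and let $\sigma_x$ maximize $g_{xj}$. Let $T$ consist of the unit vectors orthogonal to $g$ of the form

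$$\mathbf t=\sum_{x,b}\omega_{xb}\mathbf t_{x\sigma_xb},\qquad\omega_{xb}\ge0.$$

If $c_\sigma=0$, the other $d-1$ columns annihilate some point of $T$. These columns are independent of $T$, so by (10) it suffices to show that $W(T)=o(\sqrt d)$ in probability.

Let $g'$ be an independent standard Gaussian vector, and put $\theta=g'-\sqrt{2\log K}\,g$. For $\mathbf t\in T$ we have $\|\omega\|\le1$, and so

$$\langle g',\mathbf t\rangle=\langle\theta,\mathbf t\rangle\le\Big(\sum_{x,b}(\theta_{x\sigma_x}-\theta_{xb})_+^2\Big)^{1/2}.$$

Each summand has mean $2\log(eK)\,\mathbb E(Z-\alpha Z^*)_+^2$. Here $Z$ is standard Gaussian, $Z^*$ is an independent maximum of $K$ standard Gaussians, and $\alpha^2=\log K/\log(eK)$.

Write $\bar\Phi$ for the Gaussian tail and $\varphi$ for the density. For $s\ge0$,

$$\mathbb E(Z-\alpha s)_+^2\le\bar\Phi(\alpha s)\le\bar\Phi(s)^{\alpha^2}.$$

The first inequality holds because the overshoot above a nonnegative level is stochastically smaller than $|Z|$. The second follows from $\bar\Phi(s)=e^{-s^2/2}\int_0^\infty e^{-sx}\varphi(x)\,dx$ and Hölder's inequality.

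Since $\mathbb E\bar\Phi(Z^*)=1/(K+1)$, Jensen's inequality bounds the contribution of $\{Z^*\ge0\}$ by $e/K$. The contribution of $\{Z^*<0\}$ is at most $2^{1-K}\le1/K$. Hence

$$\mathbb E\,W(T)^2\le\frac{8nM\log(eK)}K=o(d),$$

with $W(\emptyset)=0$. Markov's inequality finishes the proof.

**Proof of (b).** A fixed $v\ne0$ fails to rank a correct mode first with probability $M/N$. Its failures on $2n$ prompts are determined by $2nKM$ homogeneous linear inequalities. By Sauer's lemma, there are at most $\Pi=(2enKM/d)^d$ failure patterns.

The $\varepsilon$-net bound (Blumer et al., 1989) states that, for $n\ge8/\varepsilon$, some set of probability at least $\varepsilon$ in such a family misses the whole sample with probability at most $2\Pi\,2^{-\varepsilon n/2}$. With $\varepsilon=M/N$ and $C$ large, this tends to zero. ∎

## C. Convergence of Sampled G²RPO

**Proof of Lemma 5.1.** Fix correct modes with $\pi_i\ge\pi_j$. Put $\alpha=\pi_i/(\pi_i+\pi_j)$ and $\bar\alpha=1-\alpha$. Condition on which rollouts fall in $\{i,j\}$, say $m$ of them, and on the values of all other rollouts. When both modes occur, $\hat K$ has a fixed value, at most $G$. Moreover,

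$$\mathbb E\big[\mathbf 1\{n_in_j>0\}(n_i-n_j)\big]=m\big[(\alpha-\bar\alpha)-(\alpha^m-\bar\alpha^m)\big].$$

The right side is zero for $m\le2$. Increasing $m\ge1$ by one increases the bracket by $\alpha\bar\alpha(\alpha^{m-1}-\bar\alpha^{m-1})\ge0$. So for $m\ge3$ the right side is at least $3\alpha\bar\alpha(\alpha-\bar\alpha)$.

Since $\Pr(m\ge3)\ge(\pi_i+\pi_j)^3$, this pair contributes at most

$$-\frac3{G^2}\pi_i\pi_j(\pi_i-\pi_j)\log\frac{\pi_i}{\pi_j}$$

to $\mathbb E\langle v,\mathbf b\rangle$. Finally, use $\pi_i-\pi_j\ge\pi_j\log(\pi_i/\pi_j)$ and $\log(\pi_i/\pi_j)=\langle v,\xi_{xi}-\xi_{xj}\rangle$. ∎

**Proof of Theorem 5.2.** Below, $C$ denotes quantities polynomial in $\Gamma,G,R,1/\nu,1/\rho$ and independent of $\eta$ and $\lambda_0$. Define

$$\tau=\inf\{t:\|v_t\|>\rho\},\qquad s_t=1+\eta t,\qquad u_t=e^{-(a_t-a_0)}.$$

Let $q_t$ be the conditional probability of a mixed group. The sequence $a_t$ is nondecreasing. Before $\tau$, every correct mode has probability at least $1/\Gamma$, and

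$$u_t/\Gamma^3\le q_t\le G\Gamma u_t.$$

Write $\Delta v=\eta(\mathbf g+\lambda_t\mathbf b)$. The GRPO part satisfies $\|\mathbf g\|\le R\,\mathbf 1\{\text{mixed}\}$, and $\|\mathbf b\|\le2R$. By Lemma 5.1, before $\tau$,

$$\mathbb E_t\langle v_t,\mathbf b\rangle\le-\mu\|v_t\|^2,\qquad \mu=\frac{3\nu}{G^2\Gamma^3}.\tag{11}$$

We require $\lambda_0\ge\max(1,1/\mu)$, $\eta\lambda_0^2\le1$ and $\eta R(1+2\lambda_0)\le\rho/4$.

*Step 1: errors become rare.* A mixed group increases $a$ by at least $\eta/G$, so it multiplies $u^2$ by at most $1-\eta/G$. For $m_t=\mathbb E[u_t^2;t<\tau]$, Jensen's inequality gives

$$m_{t+1}\le m_t-\frac{\eta}{G\Gamma^3}m_t^{3/2}.$$

Thus $m_t^{-1/2}\ge1+\eta t/(2G\Gamma^3)$. It follows that

$$\mathbb E[u_t^2+q_t^2;\,t<\tau]\le Cs_t^{-2}.\tag{12}$$

*Step 2: the nuisance weight contracts.* Put $X_t=\|v_t\|^2$. Before $\tau$, by (11),

$$\begin{aligned}\mathbb E_t\Delta X&\le-2\eta\lambda_t\mu X_t+2\eta Rq_t\sqrt{X_t}+2\eta^2R^2q_t+8\eta^2R^2\lambda_t^2\\&\le-\eta\lambda_t\mu X_t+C\big(\eta q_t^2/\lambda_t+\eta^2q_t+\eta^2\lambda_t^2\big).\end{aligned}\tag{13}$$

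By (12) and our requirements, $\bar X_t=\mathbb E[X_t;t<\tau]$ satisfies

$$\bar X_{t+1}\le(1-\eta s_t^{-2/3})\bar X_t+C_1\eta/s_t.$$

Since $s_{t+1}^{-1/3}\ge s_t^{-1/3}-\eta/(2s_t)$, induction gives

$$\bar X_t\le\max(\rho^2,2C_1)\,s_t^{-1/3}.\tag{14}$$

*Step 3: the run stays in the ball.* Let $Y(v)=(\|v\|-\rho/2)_+^2$. Its gradient is $2\sqrt Y\,v/\|v\|$ and is $2$-Lipschitz. By (11), the first-order drift of $Y$ is at most

$$-2\eta\lambda_t\mu Y+2\eta Rq_t\sqrt Y\le C\eta q_t^2/\lambda_t.$$

Steps have length at most $\rho/4$, so $\Delta Y=0$ when $\|v_t\|\le\rho/4$. Otherwise $1\le4\sqrt{X_t}/\rho$. In both cases,

$$\mathbb E_t\Delta Y\le C\big(\eta q_t^2/\lambda_t+\eta^2\lambda_t^2+\eta^2q_t\sqrt{X_t}\big).$$

By (12), (14) and Cauchy–Schwarz, $\mathbb E[q_t\sqrt{X_t};t<\tau]\le Cs_t^{-7/6}$. Since $Y(v_0)=0$, for every $T$,

$$\mathbb E\,Y(v_{T\wedge\tau})\le C\sum_t\eta\Big[(\lambda_0^{-1}+\eta\lambda_0^2)s_t^{-4/3}+\eta s_t^{-7/6}\Big]\le C(\lambda_0^{-1}+\eta\lambda_0^2).$$

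At exit, $Y\ge\rho^2/4$. Choosing $\lambda_0$ polynomially large and then $\eta_0$ polynomially small gives $\Pr(\tau<\infty)\le\delta$.

The stated rates follow from (12) and (14). Monotonicity of $a_t$ gives $a_t\to\infty$ almost surely on $\mathcal G$. Lemma 3.1 completes the proof. ∎

## D. Finite-Time Results

**Proof of Proposition 5.4.** By Lemma 3.1, choose $\rho$ and $a_1$ so that $\|v\|\le\rho$ and $a\ge a_1$ imply both conclusions. Stop when $a\ge a_1$. This time is observable, since the increments of $a$ are determined by the group rewards.

The within-block differences almost surely span $\mathbb R^d$. While $\|v\|\le\rho$ and $0\le a<a_1$, all mode probabilities are bounded below. Lemma 5.1, applied to each block, therefore gives (11) for some $\mu>0$. For a constant gain $\lambda\ge1$, the calculation (13) gives

$$\mathbb E_t\Delta X\le C(\eta/\lambda+\eta^2\lambda^2).$$

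In this region $a$ has drift at least $\eta/C$, so the expected time to leave it is at most $C/\eta$. The probability of leaving through $\|v\|>\rho$ is thus at most $C(1/\lambda+\eta\lambda^2)$. Choose $\lambda$ large and then $\eta$ small. ∎

**Proof of Proposition 5.5.** With probability $1-o(1)$, the Gram matrix of the $\phi_o$ is entrywise within $O(\sqrt{d\log d})$ of $dI$. Also, $\nu$ is $K$ times the least eigenvalue of a $d$-dimensional Wishart matrix with $2d-1$ degrees of freedom. So $\nu\ge1$ with probability $1-o(1)$.

For (b), take $\rho=2\|v_0\|$ in Theorem 5.2. Then $\rho R=O(\log d)$, so all its constants are polynomial. In the Gaussian design, $\operatorname{err}(w)\le Me^{-a+\|v\|^2}$. The rate in that theorem and Markov's inequality give (b).

For (a), write

$$w_t=w_0+\frac1d\sum_ok_o\phi_o.$$

The credits $k_o$ are nonnegative on correct modes and nonpositive on incorrect modes. Each block has the same total absolute credit $S$. A mixed group increases $S$ by between $\eta d/G$ and $\eta d/2\le1/2$.

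Stop when $S-k_1\ge1$ or $S\ge2d^{1/3}$. Until then, the Gram estimate shows that mode $o$ has logit

$$3\log N\cdot\mathbf 1\{o=1\}+k_o+o(1),$$

uniformly in $o$. So all modes other than $1$ have total probability $O(N^{-2}e^{-S})$.

Given a group's rewards, its correct rollouts are independent draws from $y$. The expected total credit given to correct modes other than $1$ is therefore at most

$$\sum_{m\ge0}\eta d\cdot O\big(N^{-2}e^{-m\eta d/G}\big)=O(N^{-2}).$$

So the first stopping condition occurs with probability $o(1)$. The second requires a mixed group at a time when $S\ge2d^{1/3}-1$. Within $\exp(d^{1/3})$ steps, this also has probability $o(1)$.

If neither occurs, then $\|w_t\|\le\|w_0\|+O(S/\sqrt d)=o(1)$ throughout. Since $K=M$, the held-out error stays at $1/2+o(1)$. ∎
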